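# Optimal Rates for Stochastic Convex Optimization with Corrupted Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization (SCO) with $n$ users who hold $m$ samples each. An adversary reads all of the data and then rewrites the data of $k$ users. Known guarantees for this problem grow with the dimension, fail to improve with $m$, or hide part of the honest data from the adversary. We determine the dimension-free minimax excess risk, up to a factor $\log^2(en/k)$, whenever $k/n$ is below an absolute constant. For Lipschitz losses it is
$$\sqrt{\frac{k+\sqrt{km}}{nm}},$$
and we also find it for every value of the smoothness parameter. In particular, with a fixed number of users, a single corrupted user slows the optimal rate from $m^{-1/2}$ to $m^{-1/4}$. For any fixed number of users with an honest majority, a linear-time algorithm attains this rate up to a logarithm. Our algorithms look for outliers among candidate solutions instead of among gradients, an idea that Lowy, Liu and Asi developed for user-level privacy.

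## 1 Introduction

Training sets are often assembled from contributors whom the learner cannot vet. A contributor, or *user*, usually supplies many examples, so one bad user can poison a large share of the data. This structure also helps the learner: an honest user's examples are i.i.d., and a bad user who wants to go unnoticed has to imitate them.

We study this tension in *stochastic convex optimization*. There are $n$ users with independent data sets $Z_i\sim P^m$, and the learner wants to minimize
$$F(x):=\mathbb E_{z\sim P}f(x,z)$$
over a convex set $\mathcal X\subset\mathbb R^d$. Before learning starts, an adversary inspects $Z_1,\dots,Z_n$ and replaces up to $k$ of them. This is the adversarial multi-source model of [KFAL20]. The quality of an output $\hat x$ is its excess risk $F(\hat x)-F^*$, where $F^*=\min_{\mathcal X}F$. We write $N=nm$ and $\varepsilon=k/n$.

The benchmark in this area is the rate $1/\sqrt N+\varepsilon/\sqrt m$, which cannot be beaten even in one dimension [AAL18, YCRB18, QV18]. The work of [KFAL20] proves bounds of this type for classes with *uniform convergence*. Analyses of robust gradient descent on fixed data sets also control the error uniformly over $\mathcal X$ [YCRB18, ZWP+23]. But SCO is learnable without uniform convergence, whose rate here is $\sqrt{d/N}$ [SSSS09, Fel16]. *These guarantees are therefore vacuous when there are more parameters than samples.*

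Two dimension-free approaches are known. Byzantine SGD [AAL18] attains the benchmark up to logarithms, but its adversary sees only the rounds played so far [AAL18, Remark 2.3]. This excludes an attacker who can read the stored data. Uniform stability of regularized empirical risk minimization (ERM) [SSSS09] does handle such an attacker, and gives risk $1/\sqrt N+\sqrt\varepsilon$. *This bound does not vanish as $m$ grows.* Neither does the stability overhead of the robust aggregation rules analyzed in [BLGB26]. These works leave the following question open.

> **Question 1.** What is the optimal dimension-free excess risk when the adversary sees all of the data? Is the benchmark attainable?

**Contribution 1.** The benchmark is not attainable, and we identify the rate that replaces it. For $1$-Lipschitz, $\beta$-smooth losses on the unit ball, define
$$\Delta:=\frac{k+\sqrt{km}}{N},\qquad \Gamma:=\frac1{\sqrt N}+\frac{k}{n\sqrt m}+\min\left\{\Delta^{1/2},\,(\beta\Delta^2)^{1/3}\right\}.\tag{1}$$
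We give an algorithm with excess risk $O(\Gamma\log^2(en/k))$ for $1\le k\le c_0n$, where $c_0$ is an absolute constant (Theorem 3.1). We prove that every algorithm has excess risk $\Omega(\Gamma)$, already in dimension $O(N^2)$ (Theorem 4.1). For non-smooth losses ($\beta=\infty$), $\Gamma$ is of order $\sqrt\Delta$. Table 1 compares the bounds.

| Method | Adversary sees | Excess risk |
|---|---|---|
| Byzantine SGD [AAL18] | rounds so far | $1/\sqrt N+\varepsilon/\sqrt m$ |
| Uniform convergence [KFAL20] | all data | bound is at least $\sqrt{d/N}$ |
| Regularized ERM | all data | $1/\sqrt N+\sqrt\varepsilon$ |
| **Theorem 2.1** (linear time) | all data | $1/\sqrt m+\sqrt\varepsilon/m^{1/4}$ |
| **Theorems 3.1 and 4.1** (optimal) | all data | $\sqrt{\varepsilon/m}+(\varepsilon/N)^{1/4}$ |

*Table 1: Lipschitz losses and $k\ge1$, without logarithmic factors.*

**Linear-time algorithms.** Our optimal algorithm searches over subsets of users and is not efficient. The regime emphasized in [KFAL20], however, has a fixed number of users with growing data sets.

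> **Question 2.** With few users, does one pass over the data suffice for the optimal rate?

**Contribution 2.** For Lipschitz losses it does, up to a logarithm and under any honest majority (Theorem 2.1).

### 1.1 Techniques

Our starting point is the linear-time private algorithm of Lowy, Liu and Asi [LLA24]. They show that two runs of SGD on independent data, with $m$ steps of size $\eta$, end about $\eta\sqrt m$ apart, although each may travel a distance $\eta m$. This lets them remove outlier *iterates* instead of outlier gradients.

We need this switch for a different reason. Gradients are evaluated at a common point, which the adversary can steer to a place where the honest samples misrepresent $P$. A solution computed from honest users alone cannot be steered. Robust aggregation of local solutions is classical when they concentrate around a unique minimizer [FXM14, Min15]. The observation of [LLA24] shows that they concentrate without one.

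Applied directly, this idea charges the adversary for $k\sqrt m$ samples. The optimal charge is $k+\sqrt{km}$. To reach it we compare solutions computed on overlapping sets of almost all users. The main new step is a *cancellation lemma*: the effect of deleting any $k$ users can be largely undone by deleting a few more. Its proof starts from the random-permutation view of user-level ERM in [GKK+23]. It then uses a small-ball argument of the kind known for random polytopes [LPRT05].

The lower bound combines two known tools. As in [SSSS09, Fel16], we build losses with a harmful direction that appears in no sample. The adversary hides this direction in the *sampling noise* of its users. A fingerprinting identity, as in [BUV14, DSS+15], then shows that every accurate learner moves along it. Adaptive and oblivious corruption were separated earlier for mean testing [CHL+23].

### 1.2 Preliminaries

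**Assumption 1.1.** The set $\mathcal X$ is closed, convex and contained in the Euclidean unit ball. Each $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ means that no smoothness is assumed.

For Lipschitz constant $L$ and radius $R$, replace $\beta$ by $\beta R/L$ and multiply the risk by $LR$. Under Assumption 1.1 the excess risk is at most $2$. The symbol $\lesssim$ hides absolute constants, and we make the usual measurability assumptions.

**Definition 1.2.** A *$k$-adversary* knows $P$, the learning algorithm and the clean data $(Z_1,\dots,Z_n)$. It chooses $B^*\subseteq[n]$ with $|B^*|\le k$ and replaces each $Z_i$, $i\in B^*$, by any $m$ data points. The learner knows $f$, $\mathcal X$ and $k$, and sees only the modified data.

Throughout, $k\ge1$ and $\ell:=\log(en/k)$.

### 1.3 Roadmap

Section 2 gives the linear-time algorithm, Section 3 the optimal algorithm, and Section 4 the lower bound. Section 5 lists the remaining questions. The appendices contain all proofs.

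## 2 A linear-time algorithm that is optimal for few users

Every user runs SGD alone from the same starting point. We discard each result that is not close to a majority of the results.

> **Algorithm 1: Local SGD with a majority filter**
>
> 1. Fix $x_1\in\mathcal X$. Set $\chi=\log(n^2m)$, $\eta=(m+km^{3/2}\sqrt\chi/n)^{-1/2}$ and $\tau=4\eta\sqrt{m\chi}$.
> 2. For each user $i$, run one pass of projected SGD on its data from $x_1$ with step size $\eta$. Let $\tilde x_i$ be the average of the iterates $x_1,\dots,x_m$.
> 3. Keep $i$ if $\|\tilde x_i-\tilde x_j\|\le\tau$ for more than $n/2$ indices $j\in[n]$.
> 4. Output the average $\hat x$ of the kept points, or $x_1$ if there are none.

**Theorem 2.1 (Risk and runtime of Algorithm 1).** *Let $k<n/2$. Algorithm 1 computes at most $nm$ subgradients, and against every $k$-adversary,*
$$\mathbb EF(\hat x)-F^*\lesssim\frac1{\sqrt m}+\sqrt{\frac kn}\left(\frac{\log N}{m}\right)^{1/4}.$$

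The proof, in Appendix B, rests on the following form of [LLA24, Lemma 2.3]. Smoothness is not needed; see [AJJ+22, DPS26] for related non-smooth bounds.

**Lemma 2.2.** *Let $\tilde x,\tilde y$ be the results of step 2 on two independent draws from $P^m$. Then $\mathbb E\exp\big(\|\tilde x-\tilde y\|^2/(16\eta^2m)\big)\le2$.*

**Obstacles to optimal risk with many users.** Algorithm 1 loses in two ways. Each run sees only $m$ samples, which causes the term $1/\sqrt m$. Also, the $k$ bad users may all push in the same direction, which causes the charge $k\sqrt m$. We cannot simply forbid such alignment. If the gradient noise is one-dimensional, some $k$ honest users are aligned too.

## 3 An optimal algorithm for smooth and non-smooth losses

For $A\subseteq[n]$, define
$$\Phi_A(x):=\frac1{|A|m}\sum_{i\in A}\sum_{z\in Z_i}f(x,z)+\frac\lambda2\|x\|^2,\qquad x_A:=\operatorname*{argmin}_{\mathcal X}\Phi_A.$$
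We measure how far $x$ is from $x_A$ by $\mathrm{gap}_A(x):=\Phi_A(x)-\Phi_A(x_A)$. By strong convexity, this is at least $\frac\lambda2\|x-x_A\|^2$. We regard $x$ as an inlier if, whichever $k$ users are suspected, $x$ is close to some solution computed without them.

> **Algorithm 2: Outlier removal over overlapping ERM solutions**
>
> 1. Set $\lambda=\ell^2\Gamma$, $t=\lceil1536k\ell\rceil$, $K=4t$ and $\mathcal A=\{A\subseteq[n]:|A|\ge n-K\}$.
> 2. On the received data, define the outlier score
> $$s(x):=\max_{|B|\le k}\ \min_{A\in\mathcal A,\ A\cap B=\emptyset}\mathrm{gap}_A(x).$$
> 3. Output a minimizer $\hat x$ of $s$ over $\mathcal X$.

**Theorem 3.1 (Risk of Algorithm 2).** *There is an absolute constant $c_0>0$ such that the following holds for $k\le c_0n$ and every $k$-adversary. For each $h\ge1$, with probability at least $1-8e^{-h}$,*
$$F(\hat x)-F^*\lesssim h^2\ell^2\,\Gamma.$$
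*In particular, $\mathbb EF(\hat x)-F^*\lesssim\ell^2\Gamma$.*

**Remark 3.2 (More users help at a fixed corruption level).** Let $k/n$ be a small constant. The minimax risk is then $\Theta(m^{-1/2}+N^{-1/4})$ for Lipschitz losses and $\Theta(m^{-1/2}+N^{-1/3})$ for $\beta=1$. So the benchmark $m^{-1/2}$ is attainable exactly when $n\gtrsim m$ in the first case, and when $n\gtrsim\sqrt m$ in the second.

The proof, in Appendix C, has two parts. First we show that the ERM solution of the *clean* data has a low score. This follows by applying the next lemma to the centered subgradients at that solution.

**Lemma 3.3 (Cancellation).** *Let $a_1,\dots,a_N\in\mathbb R^d$ have norm at most $1$ and sum to zero. Deal them uniformly at random to $n$ users, $m$ each. Let $u_C$ be the sum of the vectors held by the users in $C$. Let $k\le c_0n$ and $h\ge1$. With probability at least $1-4e^{-h}$, every set $B$ of at most $2k$ users is contained in a set $C$ with*
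$$|C|\le K\qquad\text{and}\qquad\|u_C\|\lesssim h\ell^2\big(k+\sqrt{km}\big).$$

The choice $C=B$ can give norm of order $k\sqrt m$. The lemma holds because users can be strongly aligned only in directions of high variance. These directions span a space of small dimension, and in each of them many other users point the opposite way.

Second, we need all of the clean solutions $x_A$, $A\in\mathcal A$, to generalize at once.

**Lemma 3.4 (Relative generalization bound).** *Let $S\sim P^M$, and let $x_S$ minimize the empirical risk plus $\frac\lambda2\|x\|^2$ over $\mathcal X$. Fix a function $D:\mathcal X\times\mathcal Z\to[0,4]$ and a nondecreasing $\omega\ge0$ with*
$$D(x,z)\le2D(y,z)+\omega(\|x-y\|)\quad\text{for all }x,y,z.\tag{2}$$
*Let $\bar D$ and $\hat D_S$ be the population and empirical means of $D$. For every integer $1\le b\le M$, with probability at least $1-e^{-b}$,*
$$\bar D(x_S)\lesssim\hat D_S(x_S)+\frac bM+\omega\Big(\frac{2b}{\lambda M}\Big).$$

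High-probability fast rates for strongly convex ERM are known [KZ21, NN26]. We need this form because $\omega$ is quadratic for smooth losses.

## 4 A matching lower bound in polynomial dimension

**Theorem 4.1 (Lower bound).** *Let $1\le k\le n$, $m\ge1$, $\beta\in(0,\infty]$ and $d\ge(400N)^2$, and let $\mathcal X$ be the unit ball. There is a loss satisfying Assumption 1.1 such that, for every randomized learner, some distribution $P$ and some $k$-adversary force*
$$\mathbb EF(\hat x)-F^*\gtrsim\Gamma.$$

Here is the idea behind the term $\sqrt{km}$. The loss has a linear part with unknown mean $\mu$ of norm about $\alpha$. In high dimension the learner cannot separate $\mu$ from the noise. To gain $\alpha/2$, it must move about $\sqrt{km}/(N\alpha)$ along the total noise of a random set of $k$ users. The adversary replaces that noise by a harmful direction which has the same distribution and occurs in no sample. For non-smooth losses, the harm outweighs the gain when $\alpha^2\ll\sqrt{km}/N$. The proof is in Appendix D.

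**Remark 4.2 (Distributed protocols).** The bound applies to every interactive protocol, since the bad users may follow the protocol on their modified data. So no aggregation rule extends the guarantee of [AAL18] to adversaries who read the data in advance.

**Remark 4.3 (Confidence).** Since the excess risk is bounded, Theorem 4.1 gives excess risk $\Omega(\Gamma)$ with probability $\Omega(\Gamma)$. Together with Theorem 3.1, this also determines the rate at confidence $1-1/N$, up to logarithms. Constant confidence can be easier: a random set of $\lfloor n/(10k)\rfloor$ users is uncorrupted with probability at least $0.9$.

## 5 Conclusion

We determined the dimension-free cost of corrupted users in SCO, up to a factor $\log^2(en/k)$, for every smoothness level and all $k\le c_0n$. An adversary who reads the honest data is polynomially stronger than one who sees it round by round, and testing candidate solutions is an optimal defense. Three questions remain. Can the rate (1) be attained in polynomial time? Does it hold for all $k/n$ bounded below $1/2$? What is the rate when $d\ll N^2$?

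# Appendix

## A Probabilistic Tools

**(T1)** [Hoe63, GN10] Let $Y$ and $Y'$ be sums of $M$ vectors drawn from a finite list, without and with replacement respectively. Then $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi:\mathbb R^d\to\mathbb R$.

**(T2)** [Pin94] Let $Y$ be a sum of $M$ i.i.d. centered vectors of norm at most $1$. Then $\Pr(\|Y\|\ge r)\le2e^{-r^2/(2M)}$. Integrating gives $\mathbb Ee^{\|Y\|^2/(6M)}\le2$.

**(T3)** [Bou02] For the same $Y$,
$$\log\mathbb Ee^{\|Y\|}\le\mathbb E\|Y\|+(e-2)\big(\|\mathrm{Cov}(Y)\|_{\rm op}+2\mathbb E\|Y\|\big).$$

**(T4)** [JP83, DR98] A uniformly permuted list of reals is negatively associated, and so are nondecreasing functions of disjoint blocks of it. If $n$ negatively associated indicators each have mean at least $p$, their sum is below $pn/2$ with probability at most $e^{-pn/8}$.

**Lemma A.1.** *Let $w_1,\dots,w_n$ be random vectors, possibly dependent, with $\mathbb Ee^{\|w_i\|^2/(6m)}\le2$. Let $k\le K\le n$ and $h\ge1$. With probability at least $1-e^{-h}$,*
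$$\max_{|C|\le K}\sum_{i\in C}\|w_i\|^2\le12mK\ell h.$$

*Proof.* We may take $|C|=K$. By Jensen's inequality,
$$\exp\Big(\frac1{6mK}\sum_{i\in C}\|w_i\|^2\Big)\le\frac1K\sum_{i=1}^ne^{\|w_i\|^2/(6m)}.$$
The right side does not depend on $C$ and has mean at most $2n/K\le e^\ell$. Apply Markov's inequality and $\ell+h\le2\ell h$. ∎

## B Proof of Theorem 2.1

*Proof of Lemma 2.2.* Let $e_j$ be the difference between the $j$-th iterates of the two runs, and let $g_j,g_j'$ be their stochastic subgradients. Projection is non-expansive, so
$$\|e_{j+1}\|^2\le\|e_j\|^2+X_j+4\eta^2,\qquad X_j:=-2\eta\langle g_j-g_j',e_j\rangle.$$
Given the past, the means of $g_j$ and $g_j'$ are subgradients of $F$ at the two iterates. By monotonicity, $X_j$ has nonpositive conditional mean. Also $|X_j|\le4\eta\|e_j\|$. For $r>0$, Hoeffding's lemma therefore bounds the conditional mean of $e^{rX_j}$ by $e^{8r^2\eta^2\|e_j\|^2}$.

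Let $r_j=1/(8\eta^2(m+j))$. Then $r_{j+1}+8\eta^2r_{j+1}^2\le r_j$ and $4\eta^2r_{j+1}\le1/(2m)$, so
$$\mathbb Ee^{r_{j+1}\|e_{j+1}\|^2}\le e^{1/(2m)}\,\mathbb Ee^{r_j\|e_j\|^2}.$$
Since $e_1=0$, we get $\mathbb Ee^{\|e_j\|^2/(16\eta^2m)}\le\sqrt e\le2$ for all $j\le m$. Convexity passes this bound to the average of the $e_j$. ∎

*Proof of Theorem 2.1.* Let $y_1,\dots,y_n$ be the results of step 2 on the clean data, and let $\bar y$ be their average. The standard SGD bound and convexity give $\mathbb EF(\bar y)-F^*\le2/(\eta m)+\eta/2$.

By Lemma 2.2 and a union bound, all the $y_i$ are within $\tau$ of each other, except with probability $n^2e^{-\chi}=1/m$. On this event the kept set $S$ contains every honest user. Each kept point is within $\tau$ of an honest point, and hence within $2\tau$ of $\bar y$. Therefore
$$\Big\|\sum_{i\in S}(\tilde x_i-\bar y)\Big\|=\Big\|\sum_{i\in S\cap B^*}(\tilde x_i-\bar y)-\sum_{i\in B^*}(y_i-\bar y)\Big\|\le3k\tau,$$
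so $\|\hat x-\bar y\|\le6k\tau/n$. It follows that
$$\mathbb EF(\hat x)-F^*\lesssim\frac1{\eta m}+\eta\Big(1+\frac{k\sqrt{m\chi}}n\Big)+\frac1m.$$
With our $\eta$, each of the first two terms equals $\big(1/m+k\sqrt\chi/(n\sqrt m)\big)^{1/2}$. ∎

## C Proofs of Results in Section 3

As $k/n\to0$ we have $k\ell^2/n\to0$. We can therefore fix $c_0$ so that $k\le c_0n$ implies
$$2t\le2^{-13}n,\qquad K\ell+1\le n/4,\qquad(4608\ell)^k\exp(-2^{-15}n)\le e^{-k}.\tag{3}$$

### C.1 Proof of Lemma 3.3

Write $u_i=u_{\{i\}}$ and $W=\max_{|C|\le K}\sum_{i\in C}\|u_i\|^2$. By (T1), (T2) and Lemma A.1, we have $W\lesssim h\ell^2km$ except with probability $e^{-h}$. If $h\ge k$, take $C=B$ and use $\|u_B\|^2\le2kW\le2hW$. From now on let $h<k$.

**Step 1: whitening.** Define
$$\Sigma=\frac mN\sum_{s=1}^Na_sa_s^\top,\qquad\kappa=\max\{1,m/k\},\qquad H=(\Sigma+\kappa I)^{-1/2},$$
and let $y_i=Hu_i$ and $y_C=Hu_C$. Then $\|Ha_s\|\le1$, $H\Sigma H\preceq I$ and $\operatorname{tr}(H\Sigma H)\le m/\kappa\le k$.

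Fix $j\ge k$ and a set $C$ with $|C|\le j$. The with-replacement version of $y_C$ has covariance $|C|H\Sigma H$. This has operator norm at most $j$, and the expected norm of the vector is at most $\sqrt{jk}\le j$. By (T1) and (T3), $\mathbb Ee^{\|y_C\|}\le e^{4j}$. There are at most $e^{j\ell}$ such sets. By Markov's inequality, all of them satisfy $\|y_C\|\le6j\ell$, except with probability $e^{-j\ell}\le e^{-k}$. Take $j=2k$ and $j=2t$. Except with probability $2e^{-k}$,
$$\|y_C\|\le12k\ell\ \text{ if }|C|\le2k,\qquad\|y_C\|\le12t\ell\ \text{ if }|C|\le2t.\tag{4}$$

**Step 2: many users point along each direction of high variance.** Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\kappa$. Then $\dim V\le m/\kappa\le k$. Fix a unit vector $v\in V$. Let $\sigma^2=v^\top H\Sigma Hv\in[1/2,1]$ and $X=\langle v,y_1\rangle$. Then
$$\mathbb EX=0,\qquad\mathbb EX^2=\sigma^2\frac{N-m}{N-1}\in[1/4,1],\qquad\mathbb EX^4\le\sigma^2+3\sigma^4\le4,$$
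where the last bound uses (T1). Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge1/16$. Hence $\mathbb EX_+\ge1/32$, and the Paley–Zygmund inequality gives $\Pr(X\ge1/64)\ge2^{-12}$. By (T4), except with probability $\exp(-2^{-15}n)$,
$$\#\{i:\langle v,y_i\rangle\ge1/64\}\ge2^{-13}n\ge2t.\tag{5}$$

Take a $1/(1536\ell)$-net of the unit sphere of $V$ with at most $(4608\ell)^k$ points. By (3), inequality (5) holds at every net point except with probability $e^{-k}$. The failure probabilities total at most $4e^{-h}$. Fix an outcome in which none of the failures occurs.

**Step 3: fractional cancellation.** Fix $B$ with $|B|\le2k\le t$. Let $\mathcal P$ be the convex hull of the projections $\Pi_Vy_E$, over all sets $E$ of $t$ users disjoint from $B$.

Let $v\in V$ be a unit vector and $v'$ a nearest net point. By (5), we can choose such a set $E$ whose members all satisfy $\langle v',y_i\rangle\ge1/64$. By (4),
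$$\langle v,y_E\rangle\ge\frac t{64}-\frac{12t\ell}{1536\ell}=\frac t{128}.$$
So $\mathcal P$ contains the centered ball of $V$ with radius $t/128\ge12k\ell$. By (4) again, $-\Pi_Vy_B\in\mathcal P$. This conclusion is trivial if $V=\{0\}$.

Hence there is a convex combination $c$ of indicator vectors of such sets $E$ for which $y:=y_B+\sum_ic_iy_i$ lies in $V^\perp$. The vector $y$ is a convex combination of vectors $y_{B\cup E}$, so $\|y\|\le12t\ell$. On $V^\perp$ the map $H^{-1}$ has norm at most $\sqrt{2\kappa}$. Thus
$$\Big\|u_B+\sum_ic_iu_i\Big\|^2\le288\,\kappa t^2\ell^2\lesssim\ell^4(k^2+km).$$

**Step 4: rounding.** Form $C$ by adding each $i\notin B$ to $B$ independently with probability $c_i$. The expected number of added users is $t$, and
$$\mathbb E\|u_C\|^2\le288\,\kappa t^2\ell^2+\sum_ic_i\|u_i\|^2\le288\,\kappa t^2\ell^2+W.$$
By Markov's inequality, in some outcome both quantities are at most three times their means. That outcome has $|C|\le2k+3t\le K$ and the required norm. ∎

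### C.2 Proof of Lemma 3.4

Let $\omega_b=\omega(2b/(\lambda M))$ and $Y=2\hat D_S(x_S)+8b/M+\omega_b$. Form $S'$ by replacing the first $b$ points of $S$ with fresh samples $z_1',\dots,z_b'$.

The two objectives are $\lambda$-strongly convex and differ by a $(2b/M)$-Lipschitz function. So $\|x_S-x_{S'}\|\le2b/(\lambda M)$. Applying (2) in both directions gives
$$\big(D(x_S,z_j')-\omega_b\big)_+\le2D(x_{S'},z_j'),\qquad\hat D_{S'}(x_{S'})\le2\hat D_{S'}(x_S)+\omega_b\le Y.$$
Given $S$, the points $z'_j$ are i.i.d. With Jensen's inequality and the convention $0/0=0$, we obtain
$$\mathbb E\left[\left(\frac{(\bar D(x_S)-\omega_b)_+}{2Y}\right)^b\right]\le\mathbb E\prod_{j=1}^b\frac{(D(x_S,z_j')-\omega_b)_+}{2Y}\le\mathbb E\prod_{j=1}^b\frac{D(x_{S'},z_j')}{\hat D_{S'}(x_{S'})}.$$

The sample $S'$ is i.i.d. and $x_{S'}$ is a symmetric function of it. So the last expectation is unchanged if we average the product over all $b$-subsets of the positions of $S'$. By Maclaurin's inequality, this average is at most $1$. Markov's inequality now gives $\bar D(x_S)\le\omega_b+2eY$ except with probability $e^{-b}$. ∎

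### C.3 Proof of Theorem 3.1

We may assume $h\le N/4$, since otherwise $h^2\Gamma\gtrsim1$. In this proof $\Phi_A$, $x_A$ and $\mathrm{gap}_A$ refer to the clean data. They agree with the algorithm's versions whenever $A\cap B^*=\emptyset$.

**The output is close to an honest solution.** Generate the clean data by drawing $N$ samples and then dealing them to the users uniformly at random. The point $x^\circ:=x_{[n]}$ does not depend on the deal. Before dealing, use its optimality to choose subgradients $g_s\in\partial f(x^\circ,z_s)$ whose average $\bar g$ satisfies
$$\langle\bar g+\lambda x^\circ,x-x^\circ\rangle\ge0\quad\text{for all }x\in\mathcal X.$$
Let $a_s=(g_s-\bar g)/2$. If $A=[n]\setminus C$ with $|C|\le K$, then $\bar g+\lambda x^\circ-2u_C/(|A|m)$ is a subgradient of $\Phi_A$ at $x^\circ$. Since $|A|m\ge N/2$, strong convexity gives
$$\mathrm{gap}_A(x^\circ)\le\frac1{2\lambda}\left(\frac{4\|u_C\|}N\right)^2.$$

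On the event of Lemma 3.3, apply its conclusion to $B\cup B^*$ for each $|B|\le k$. This shows that $s(x^\circ)\le\rho^2/(2\lambda)$ for some $\rho\lesssim h\ell^2\Delta$. The same bound then holds for $s(\hat x)$. Taking $B=B^*$ in the score, we find a set $A\in\mathcal A$ disjoint from $B^*$ with
$$\mathrm{gap}_A(\hat x)\le\frac{\rho^2}{2\lambda},\qquad\|\hat x-x_A\|\le\frac\rho\lambda.\tag{6}$$

**Decomposing the risk.** Let $x^*$ minimize $F_\lambda:=F+\frac\lambda2\|\cdot\|^2$ over $\mathcal X$. Subdifferentials commute with expectation [Ber73]. So there is a selection $g(z)\in\partial f(x^*,z)$ with
$$\Lambda(x):=\langle\mathbb Eg+\lambda x^*,x-x^*\rangle\ge0\quad\text{on }\mathcal X.$$
As in [CLY24], we use the Bregman divergence
$$D(x,z):=f(x,z)-f(x^*,z)-\langle g(z),x-x^*\rangle.$$
It is nonnegative and $2$-Lipschitz on $\mathbb R^d$, and at most $4$ on $\mathcal X$. If $\beta<\infty$, nonnegativity and smoothness give $\|\nabla D\|^2\le2\beta D$. Then, for $r=\|x-y\|$,
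$$D(x,z)\le D(y,z)+r\sqrt{2\beta D(y,z)}+\beta r^2/2\le2D(y,z)+\beta r^2.$$
So (2) holds with $\omega(r)=\min\{2r,\beta r^2\}$.

Let $\xi_A$ and $\hat D_A$ be the averages of $g(z)-\mathbb Eg$ and of $D$ over the samples of $A$. Let $\Xi=\max_{A\in\mathcal A}\|\xi_A\|$. For $x\in\mathcal X$ and $A\in\mathcal A$,
$$F_\lambda(x)-F_\lambda(x^*)=\Lambda(x)+\bar D(x)+\tfrac\lambda2\|x-x^*\|^2,\tag{7}$$
and
$$\begin{aligned}\mathrm{gap}_A(x)\ge\Phi_A(x)-\Phi_A(x^*)&=\Lambda(x)+\hat D_A(x)+\langle\xi_A,x-x^*\rangle+\tfrac\lambda2\|x-x^*\|^2\\&\ge\Lambda(x)+\hat D_A(x)+\tfrac\lambda4\|x-x^*\|^2-\Xi^2/\lambda.\end{aligned}\tag{8}$$

**Bounds that hold for all $A\in\mathcal A$.** Apply Lemma A.1 to $w_i=\frac12\sum_{z\in Z_i}(g(z)-\mathbb Eg)$, and apply (T2) to $\sum_iw_i$. By Cauchy–Schwarz, except with probability $3e^{-h}$,
$$\Xi^2\le\frac{32}{N^2}\Big(\Big\|\sum_{i=1}^nw_i\Big\|^2+K\max_{|C|\le K}\sum_{i\in C}\|w_i\|^2\Big)\lesssim h\,\frac{N+mK^2\ell}{N^2}\lesssim h\ell^3\Gamma^2.$$

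Let $b=\lceil K\ell+h\rceil$, which is at most $N/2$ by (3). Inequality (8) at $x=x_A$ gives $\hat D_A(x_A)\le\Xi^2/\lambda$. We have $|\mathcal A|\le e^{K\ell}$. By Lemma 3.4 and a union bound, except with probability $e^{-h}$,
$$\bar D(x_A)\lesssim\frac{\Xi^2}\lambda+\frac bN+\omega\Big(\frac{4b}{\lambda N}\Big)\quad\text{for all }A\in\mathcal A.\tag{9}$$

**Combining the bounds.** Take $A$ from (6). Inequality (8) at $x=\hat x$ gives
$$\Lambda(\hat x)+\tfrac\lambda2\|\hat x-x^*\|^2\le(\rho^2+2\Xi^2)/\lambda.$$
Property (2) gives $\bar D(\hat x)\le2\bar D(x_A)+\omega(\rho/\lambda)$. Also $F\le F_\lambda$ and $F_\lambda(x^*)\le F^*+\lambda/2$. So (7) and (9) yield
$$F(\hat x)-F^*\lesssim\lambda+\frac{\rho^2+\Xi^2}\lambda+\frac bN+\omega\Big(\frac\rho\lambda\Big)+\omega\Big(\frac{4b}{\lambda N}\Big).$$

Both $\rho$ and $b/N$ are $O(h\ell^2\Delta)$, and $\Delta\le2k/(n\sqrt m)\le2\Gamma$. With $\lambda=\ell^2\Gamma$, the first three terms are $O(h^2\ell^2\Gamma)$. The last two are
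$$O\big(h^2\min\{\Delta/\Gamma,\ \beta\Delta^2/\Gamma^2\}\big),$$
which is $O(h^2\Gamma)$ by (1). The total failure probability is at most $8e^{-h}$. The algorithm does not depend on $h$, so integrating the tail gives the bound in expectation. ∎

## D Proof of Theorem 4.1

For $a\in\mathbb R^d$, let $\bar a$ be its projection onto the ball of radius $2$. A data point is a pair $z=(a,T)$, with $a\in\mathbb R^d$ and $T$ a finite subset of $\mathbb R^d$. Define
$$f(x,z)=\tfrac14\big(\psi_T(x)-\langle\bar a,x\rangle\big),\qquad\psi_T(x)=\max_{y\in\operatorname{conv}(\{0\}\cup\{\bar v:v\in T\})}\Big(\langle y,x\rangle-\frac{\|y\|^2}{2\beta}\Big).$$
The function $\psi_T$ is nonnegative, convex and $2$-Lipschitz. For finite $\beta$ it is the conjugate of a $(1/\beta)$-strongly convex function, and so it is $\beta$-smooth. Thus Assumption 1.1 holds.

Let $\nu=\mathcal N(0,I/d)$. If $a\sim\mathcal N(0,\sigma^2I/d)$ with $\sigma^2\le2$, the Gaussian Poincaré inequality gives $\operatorname{Var}\|a\|\le\sigma^2/d$. Hence
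$$\sigma\sqrt{1-1/d}\le\mathbb E\|a\|\le\sigma,\qquad\mathbb E\|a-\bar a\|\le\sqrt{2/d}.\tag{10}$$

### D.1 The first two terms of $\Gamma$

This argument is standard [AAL18, QV18]. Under $P_\pm$, let $T=\emptyset$ and let $a\in\{e_1,-e_1\}$ have mean $\pm\gamma e_1$. At every point, the two excess risks sum to $\gamma/2$. By Pinsker's inequality, $\mathrm{TV}(P_+^M,P_-^M)\lesssim\gamma\sqrt M$.

Let $c$ be a small constant. For $\gamma=c/\sqrt N$, the two data sets can be coupled to agree with probability at least $1/2$. For $\gamma=ck/(n\sqrt m)$, couple them user by user. They then differ on at most $k/2$ users in expectation, and so on at most $k$ users with probability at least $1/2$.

Under $P_+$, the adversary substitutes the coupled data set whenever its budget allows. Under $P_-$, it does nothing. The learner sees the same input with probability at least $1/2$, so one of its two expected excess risks is at least $\gamma/8$.

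### D.2 Turning an injected direction into excess risk

An *injection scheme* consists of a random distribution $Q$ on $\mathbb R^d$, with mean $\mu$, and a randomized attack. The attack receives $Q$, the users' $N$ i.i.d. draws from $Q$, and an independent vector $v\sim\nu$. It changes the draws of at most $k$ users. We call the scheme *$(\alpha,\theta)$-effective* if:

1. $\mu\sim\mathcal N(0,\alpha^2I/d)$, and $\bar\mu:=\mathbb E_{a\sim Q}\bar a$ satisfies $\mathbb E\|\mu-\bar\mu\|\le\sqrt{2/d}$.
2. Every randomized function $x$ of the modified draws with $\|x\|\le1$ and $\mathbb E\langle\mu,x\rangle\ge\alpha/2$ satisfies $\mathbb E\langle v,x\rangle\ge\theta/\alpha$.

Write $\phi(\theta):=\frac14\min\{\theta^{1/2},(\beta\theta^2)^{1/3}\}$.

**Lemma D.1.** *Suppose an $(\alpha,\theta)$-effective scheme exists with $1/(2\sqrt N)\le\alpha\le\phi(\theta)$. Then every learner has expected excess risk at least $\alpha/22$ for some $P$ and some $k$-adversary.*

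*Proof.* The assumptions on $d$ and $\alpha$ give $\sqrt{2/d}\le2\sqrt{N/d}\le\alpha/100$.

Draw $Q$, and independently draw $v_1,\dots,v_J\sim\nu$ with $J=4^N$. These define $P$ as follows. A sample has $a\sim Q$ and, independently, $T=\{v_j:j\in I\}$ for a uniformly random subset $I\subseteq[J]$. Then
$$4F(x)=\Psi(x)-\langle\bar\mu,x\rangle,\qquad\Psi:=\mathbb E_I\psi_T\ge0.$$

With probability $1-(1-2^{-N})^J\ge1/2$, some index lies in none of the $N$ sampled index sets. Condition on index sets with this property. This does not change the law of $Q$, of the $v_j$, or of the sampled vectors $a$. Let $v$ be the vector with the first unused index. The adversary runs the attack with this $v$ and leaves the sets $T$ unchanged. These sets are independent of $Q$, $v$ and the vectors $a$. They therefore act as private randomness for the learner, and property 2 applies to its output $\hat x$.

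The point $x^\circ=\mu/\|\mu\|$ is independent of the $v_j$, so
$$\mathbb E\Psi(x^\circ)\le\mathbb E\max_j\langle v_j,x^\circ\rangle_+\le\sqrt{2\log(J+1)/d}\le\alpha/100.$$
By (10), $0.9\alpha\le\mathbb E\|\mu\|\le\alpha$. With property 1, this gives $4\mathbb EF^*\le-0.88\alpha$.

We claim that $4\mathbb EF(\hat x)\ge-0.51\alpha$. If $\mathbb E\langle\mu,\hat x\rangle<\alpha/2$, this follows from $\Psi\ge0$ and property 1.

Otherwise, property 2, inequality (10) and $\alpha^2\le\theta/16$ give $\mathbb E\langle\bar v,\hat x\rangle\ge X:=\theta/(2\alpha)$. A fresh set $T$ contains $v$ with probability $1/2$. So for every $r\in[0,1]$ and every $x$,
$$\Psi(x)\ge\tfrac12\big(r\langle\bar v,x\rangle-2r^2/\beta\big).$$
Take $r=\min\{1,\beta X/4\}$. Since $\alpha\le\phi(\theta)$,
$$\mathbb E\Psi(\hat x)\ge\frac{rX}4=\min\Big\{\frac\theta{8\alpha},\frac{\beta\theta^2}{64\alpha^2}\Big\}\ge\alpha.$$
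As $\mathbb E\langle\bar\mu,\hat x\rangle\le1.01\alpha$, the claim holds in this case too.

The conditional expected excess risk is thus at least $0.37\alpha/4$. Excess risk is nonnegative, so removing the conditioning loses at most a factor $2$. Some realization of $P$ achieves at least the average. ∎

### D.3 Two injection schemes

**Lemma D.2 (Hiding in the noise).** *For every $\alpha\in(0,1]$ there is an $(\alpha,\theta_1)$-effective scheme with $\theta_1=\sqrt{km}/(2N)$.*

*Proof.* Let $\mu\sim\mathcal N(0,\alpha^2I/d)$ and $Q=\mathcal N(\mu,I/d)$. Property 1 follows from (10). Write the draws as $a_s=\mu+\xi_s$.

The attack picks a uniformly random set of $k$ users. Let $B$ be the set of their $km$ sample positions, and let $\zeta=(km)^{-1/2}\sum_{s\in B}\xi_s$. The attack adds $(v-\zeta)/\sqrt{km}$ to each $a_s$ with $s\in B$.

Given $B$, the vector $\zeta$ has law $\nu$ and is independent of the residuals $\xi_s-\zeta/\sqrt{km}$, $s\in B$. The attack only exchanges $\zeta$ for $v$. Hence the modified draws $a_s'=\mu+\xi'_s$ again have i.i.d. noise with law $\nu$, independent of $(\mu,B)$. Moreover $v=(km)^{-1/2}\sum_{s\in B}\xi_s'$. Averaging over $B$ gives
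$$\mathbb E\langle v,x\rangle=\frac{\sqrt{km}}N\,\mathbb E\Big\langle\sum_{s=1}^N\xi_s',\,x\Big\rangle.$$

The posterior mean is $\mathbb E[\mu\mid a']=\sum_sa_s'/(N+\alpha^{-2})$. It follows that $\mathbb E[\sum_s\xi_s'\mid a']=\alpha^{-2}\,\mathbb E[\mu\mid a']$. Therefore
$$\mathbb E\langle v,x\rangle=\frac{\sqrt{km}}{N\alpha^2}\,\mathbb E\langle\mu,x\rangle,$$
which gives property 2. ∎

**Lemma D.3 (Hiding in a rare value).** *Let $p=k/(100N)$, and let $q$ be an integer with $100\le q\le1/p$. There is an $(\alpha,\theta_2)$-effective scheme with $\alpha=p\sqrt q$ and $\theta_2=p/4$.*

*Proof.* Draw $w_1,\dots,w_q\sim\nu$ independently. A draw from $Q$ has label $i$ and value $w_i$ with probability $p$, for each $i\in[q]$. Otherwise its value is $0$. Then $\mu=p\sum_iw_i$, and property 1 follows from (10).

Let $\mathcal L\subseteq[q]$ be the set of labels that occur at most $k$ times. By Markov's inequality, each label lies outside $\mathcal L$ with probability at most $1/100$. The attack picks $j\in[q]$ uniformly. If $j\in\mathcal L$, it replaces every occurrence of $w_j$ by $v$. Otherwise it does nothing.

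Let $w'$ be the list $w$ with $w_j$ replaced by $v$ if $j\in\mathcal L$, and let $w'=w$ otherwise. Given the labels and $j$, the list $w'$ is i.i.d. with law $\nu$. So $j$ is independent of the labels and $w'$, which together determine the modified draws. When $j\notin\mathcal L$, the vector $v$ is independent of $x$. Hence
$$\mathbb E\langle v,x\rangle=\frac1q\,\mathbb E\Big\langle\sum_{i\in\mathcal L}w_i',\,x\Big\rangle.$$
Furthermore,
$$\mathbb E\Big\|\mu-p\sum_{i\in\mathcal L}w_i'\Big\|\le p\,\mathbb E\Big\|\sum_{i\notin\mathcal L}w_i\Big\|+p\,\mathbb E\|w_j-v\|\le p\sqrt{q/100}+p\sqrt2\le\frac\alpha4.$$
So $\mathbb E\langle\mu,x\rangle\ge\alpha/2$ implies $\mathbb E\langle v,x\rangle\ge\alpha/(4pq)=p/(4\alpha)$. ∎

*Proof of Theorem 4.1.* We have $\Delta\lesssim\max\{\theta_1,\theta_2\}$. Given Section D.1, it suffices to prove a lower bound of order $\phi(\theta)$ for each $\theta\in\{\theta_1,\theta_2\}$.

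If $\phi(\theta)<\max\{N^{-1/2},10p\}$, Section D.1 already gives this, because $10p\le k/(n\sqrt m)$. Otherwise we apply Lemma D.1.

- For $\theta_1$, use Lemma D.2 with $\alpha=\phi(\theta_1)\le1$.
- For $\theta_2$, use Lemma D.3 with $q=\lfloor\phi(\theta_2)^2/p^2\rfloor$. Then $100\le q\le1/p$ and $\phi(\theta_2)/2\le\alpha\le\phi(\theta_2)$. ∎

## E Limitations

Algorithm 2 establishes the statistical rate, but it examines up to $e^{O(k\ell^2)}$ subsets of users. We did not optimize the constant $c_0$, which is very small. For $c_0n<k<n/2$ our only upper bound is Theorem 2.1. In that range it matches the lower bound, up to a logarithm, for non-smooth losses and bounded $n$. The hard instance has data points of exponential description length, as in [Fel16], and its adversary is computationally unbounded. Finally, we assume that all honest users draw from the same distribution.
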